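# Exactly Fitted Reflow on Subspace Data Collapses in About √n Rounds in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflow retrains a rectified flow on its own outputs together with the seeds that produced them. We determine how these seeds affect model collapse when every round fits $n$ pairs exactly, with an unrestricted velocity field. The data law is arbitrary on an $r$-dimensional subspace of $\mathbb R^d$, and the initial model reads only the latent coordinates in that subspace. For Euler sampling on any grid and $d\ge r^2\sqrt n\,\mathrm{polylog}(n)$, we prove that on its collapse time scale Reflow behaves like ordinary self-training with only $\tau\approx1.18\sqrt n(\log n)^{1/4}$ samples per round. Without real data, diversity after $k$ rounds therefore decays like $e^{-k/\tau}$ instead of $e^{-k/n}$. Fresh real pairs, inverted through the initial model, preserve it fully if and only if their fraction is much larger than $1/\tau$. The cause is that seeds of small norm capture most new latents. On the line, with a monotone initial model, the effect reverses and collapse takes order $n^2$ rounds. Finally, for $d\ge r^2\,\mathrm{polylog}(n)$, normalizing the stored seeds and giving successive seeds a correlation $\kappa\ge C\sqrt{\log n/d}$ prevents collapse for $e^{c\kappa^2d}$ rounds, with no real data.

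## 1. Introduction

A generative model that is repeatedly trained on its own samples loses diversity [3]. The Reflow procedure [2] runs such a loop on purpose, in order to straighten sampling trajectories. Zhu et al. [1] connected the two subjects. In a linear denoising autoencoder (DAE) that stands in for Reflow, they proved that the learned map decays geometrically and that real data stops the decay. They left the theory beyond linear surrogates open.

Existing analyses fall into three groups. The first treats self-training on unpaired samples, where exact fitting of $n$ samples gives a collapse time of order $n$ [4, 5]. The second treats Reflow with infinitely many pairs, where the marginals never change [2, 9, 10]. The third uses the DAE surrogate [1]. None of them measures the effect of the feature that distinguishes Reflow, namely that each of its finitely many synthetic samples comes with its seed. We ask:

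*Do the stored seeds protect Reflow from collapse, or do they accelerate it?*
*How many real pairs are needed, and can the seeds be chosen so that none are?*

We study the nonlinear Reflow loop with finitely many pairs and a multi-step sampler. Our learner is the exact minimizer of the training loss. We follow each generated sample backward through the pairs from which it descends.

**Contributions.** Except on the line, we use the subspace data model of [1], with an arbitrary law on the subspace and an initial model that ignores the other latent coordinates.

- **A limit law.** For $d\ge r^2\sqrt n\,\mathrm{polylog}(n)$, Euler-sampled Reflow matches ordinary self-training with about $\sqrt n$ samples, and we find the exact constant (Theorem 3.2). The same holds for the exact ODE when $d\ge r^2n\,\mathrm{polylog}(n)$. This gives the whole collapse curve and the critical fraction of real pairs (Corollary 3.3).
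- **A reversal in low dimension.** On the line, a monotone model survives for order $n^2$ rounds (Theorem 3.5).
- **Mitigation.** For $d\ge r^2\,\mathrm{polylog}(n)$, almost all of the model's mass sits on $n^{2/3+o(1)}$ training points, even if every pair is real. Normalizing the seeds repairs this (Proposition 3.6). Weakly correlating them across rounds then prevents collapse for exponentially many rounds (Theorem 3.7).

The results are asymptotic. They concern exact fitting, which memorizes, and we make no claim about networks that generalize.

## 2. Preliminaries

**Notation.** We write $\gamma=\mathcal N(0,I_d)$ and $L=\log n$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. Total variation distance is $\mathrm{TV}$.

### 2.1. Reflow on Finitely Many Pairs

Take pairs $(\tilde z_j,x_j)_{j\le n}$ of stored *seeds* and *labels*. The loss determines a velocity only on $n$ segments, so we smooth the seeds to select a minimizer. With $Z_j\sim\mathcal N(\tilde z_j,\sigma^2I)$, the rectified flow loss is

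$$\frac1n\sum_j\int_0^1\mathbb E\big\|v\big(t,(1-t)Z_j+tx_j\big)-(x_j-Z_j)\big\|^2dt .$$

Its minimizer over all fields is the conditional expectation

$$v_\sigma(t,p)=\sum_jq_j\frac{x_j-p}{1-t},\qquad q_j\propto\exp\Big(-\frac{\|p-(1-t)\tilde z_j-tx_j\|^2}{2\sigma^2(1-t)^2}\Big),\qquad\sum_jq_j=1 .$$

As $\sigma\to0$ this becomes $v_0(t,p)=(x_J-p)/(1-t)$. Here the *selected index* $J$ minimizes $\|p-(1-t)\tilde z_j-tx_j\|$, and we break ties by index. We consider two samplers.

- **(E)** Euler's method for $v_0$, on any deterministic grid $0=t_0<\dots<t_N=1$.
- **(O)** The exact ODE for $v_\sigma$, for any $\sigma\in(0,1]$.

### 2.2. Ordinary Self-training

If the seeds are discarded and the samples are coupled with independent noise, the exact minimizer generates the empirical law of its training set [6, 7]. Ordinary self-training with $M$ samples and real fraction $\alpha$ is thus the Wright–Fisher chain $\mathrm{WF}(M,\alpha)$. It starts from the data law $\nu_0=\nu$, and $\nu_k$ is the empirical law of $M$ independent draws from $\alpha\nu+(1-\alpha)\nu_{k-1}$.

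## 3. Theoretical Analysis of Collapse and Its Mitigation

### 3.1. Problem Setup: Exactly Fitted Reflow

Write $z=(u,y)\in V\oplus V^\perp$, where $\dim V=r\ge1$ and $\dim V^\perp=D=d-r$. Let $\nu$ be any law on $V$. The *teacher* $T_0:\mathbb R^d\to V$ is any measurable map that depends only on $u$ and pushes $\gamma$ to $\nu$. The population rectified flow of the independent coupling has this form whenever it is well defined, because its velocity splits over $V$ and $V^\perp$.

**Definition 3.1 (Exactly fitted Reflow).** Round $k\ge1$ has three steps.

1. **Generate.** Draw $z_1,\dots,z_n$ independently from $\gamma$, and mark each as real independently with probability $\alpha$. Set $x_j=T_0(z_j)$ if $j$ is real and $x_j=T_{k-1}(z_j)$ otherwise.
2. **Store.** Use either *raw* seeds $\tilde z_j=z_j$ or *normalized* seeds $\tilde z_j=\sqrt d\,z_j/\|z_j\|$.
3. **Fit.** Let $T_k$ be sampler (E) or (O) for these pairs, and let $\mu_k=(T_k)_\#\gamma$.

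A real pair has the law of a fresh sample $x\sim\nu$ together with a seed drawn from $\gamma$ conditioned on $T_0(z)=x$. Inversion is therefore through the teacher, whereas the algorithms of [1] invert through the current model.

### 3.2. Collapse Law

Define the effective sample size

$$\tau=\frac{4(\pi\log n)^{1/4}}{3\,\Gamma(3/4)^2}\sqrt n\quad\text{for raw seeds},\qquad\tau=n\quad\text{for normalized seeds}.$$

**Theorem 3.2 (Reflow has effective sample size $\tau$).** *Assume $d\ge r^2\tau L^8$ for sampler (E), or $d\ge r^2\tau^2L^8$ for sampler (O). Let $(\nu_k)$ be $\mathrm{WF}(\lceil\tau\rceil,\alpha)$. For every fixed $\ell$ and $K$,*

$$\mathrm{TV}\big(\mathbb E\mu_k^{\otimes\ell},\ \mathbb E\nu_k^{\otimes\ell}\big)\to0\qquad(n\to\infty).$$

*The convergence is uniform in $d,r,\nu,T_0,\alpha$, the grid or $\sigma$, and all $k$ with $\min(k,1/\alpha)\le K\tau$.*

Thus no test based on a fixed number of generated samples distinguishes the two loops. To measure diversity, take a measurable $h:V^2\to[0,1]$ with $h(x,x)=0$, and put $H(\mu)=\int h\,d\mu^{\otimes2}$. Examples are the probability that two samples differ and, for bounded data, the rescaled variance.

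**Corollary 3.3 (Collapse curve).** *Under the dimension assumptions of Theorem 3.2, let $\theta=2\alpha\tau$. Uniformly over all $k\ge0$, $\alpha\in[0,1]$ and $h$,*

$$\mathbb EH(\mu_k)=H(\nu)\,\frac{\theta+e^{-(1+\theta)k/\tau}}{1+\theta}+o(1).$$

With $\alpha=0$, diversity decays like $e^{-k/\tau}$. For $k\gg\tau$ the model puts mass $1-o(1)$ on a single output, with probability tending to one.

**Remark 3.4 (Mechanism).** The sampler usually returns the label of the seed nearest to the query. For raw seeds, one third of the variance of a squared distance comes from the norm of the seed, and this part is common to all queries. Two queries therefore share their nearest seed with probability about $n^{-1/2}$ rather than $1/n$.

A multi-step sampler can also switch between labels, with probability at most of order $r\,\mathrm{polylog}(n)/\sqrt d$ per round. This bound is too large to sum over $\tau$ rounds unless $d\gg n$. We show that the switches favor no label to first order, which lets the theorem cover dimensions far below $n$.

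In dimension one the seeds have the opposite effect.

**Theorem 3.5 (The line).** *Let $d=r=1$ and $\alpha=0$. Use raw seeds and sampler (E), with a fixed nondecreasing teacher. For $x\in\mathbb R$ put $p_k=\mu_k((-\infty,x])$. If $k=o(n^2)$, then $p_k\to p_0$ in probability. Moreover $\mathbb E\,p_k(1-p_k)\le Cn^2/k$ for all $n\ge2$ and $k\ge1$, with $C$ absolute.*

### 3.3. Mitigating Collapse

By Corollary 3.3, real pairs preserve a fraction $\theta/(1+\theta)$ of the diversity in the long run. With raw seeds, preserving all of it requires $\alpha n\gg\sqrt n/(\log n)^{1/4}$ real pairs per round. Ordinary self-training needs only $\alpha n\gg1$.

A constant real fraction therefore stabilizes this nonlinear loop, as the surrogate in [1] suggests. It does not make the model cover its training set.

**Proposition 3.6 (Coverage).** *Assume $d\ge r^2L^8$. Consider one round with independent Gaussian $z_j$, arbitrary labels in $V$ that may depend on the seeds, and either sampler. Probabilities are over the pairs and a fresh latent.*

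1. *With raw seeds and any fixed $\eta>0$, the output is, with probability $1-o(1)$, the label of one of the $n^{2/3+\eta}$ pairs with the smallest $\|y_j\|$.*
2. *With normalized seeds, the generated law $\mu$ satisfies $\mathbb E\,\mathrm{TV}(\mu,\frac1n\sum_j\delta_{x_j})\to0$.*
3. *In both cases, with probability $1-o(1)$, the trajectory of (E) is straight and one step gives the same output.*

Normalization restores the effective size $n$. A vanishing correlation between rounds does much more.

**Theorem 3.7 (Persistent seeds).** *There are absolute constants $c,C>0$ with the following property. Let $\alpha=0$ and $d\ge r^2L^8$, and use normalized seeds and sampler (E). Replace the fresh draws in Definition 3.1 by*

$$z_j^{k+1}=\kappa z_j^k+\sqrt{1-\kappa^2}\,\xi_j^k,\qquad C\sqrt{L/d}\le\kappa\le1,$$

*where the $\xi_j^k\sim\gamma$ are independent. For large $n$, with probability at least $1-e^{-c\kappa^2d}$, all $n$ labels of round 1 are reproduced in every round $k\le e^{c\kappa^2d}$. If $\hat\nu$ is their empirical law, then $\mathbb E\,\mathrm{TV}(\mu_k,\hat\nu)\to0$ uniformly over these rounds.*

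For example, $\kappa=d^{-1/4}$ gives $e^{c\sqrt d}$ rounds, although successive seeds are nearly orthogonal.

## 4. Conclusion

For exactly fitted Reflow, storing the seeds changes the exponent of the collapse time. It is $1$ for ordinary self-training, $2$ on the line and $1/2$ in the high-dimensional regime above. One-dimensional examples can therefore point in the wrong direction. The high-dimensional loss can be removed by changing only how seeds are stored and drawn.

We have not determined the collapse time for fixed $d\ge2$, or for polylogarithmic $d$. Learners that generalize, and inversion through the current model, also remain open.

## References

[1] H. Zhu, F. Wang, T. Ding, Q. Qu, Z. Zhu. Analyzing and mitigating model collapse in Reflow methods. CPAL, 2026.

[2] X. Liu, C. Gong, Q. Liu. Flow straight and fast. arXiv:2209.03003.

[3] I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.

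[4] M. Seddik et al. How bad is training on synthetic data? arXiv:2404.05090.

[5] A. T. Suresh, A. Thangaraj, A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646.

[6] W. Gao, M. Li. How do flow matching models memorize and generalize in sample data subspaces? arXiv:2410.23594.

[7] Q. Bertrand, A. Gagneux, M. Massias, R. Emonet. On the closed-form of flow matching. arXiv:2506.03719.

[8] T. Reu, S. Dromigny, M. Bronstein, F. Vargas. Gradient variance reveals failure modes in flow-based generative models. arXiv:2510.18118.

[9] J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712.

[10] A. Chambolle, J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042.

[11] N. Khelifa, R. Turner, R. Venkataramanan. Quantifying error propagation and model collapse in diffusion models. arXiv:2602.16601.

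[12] C. Newman, Y. Rinott, A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.* 15, 1983.

[13] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space. *JMLR* 11, 2010.

[14] A. Gnedin. Records from a multivariate normal sample. *Statist. Probab. Lett.* 39, 1998.

[15] A. Ledford, J. Tawn. Concomitant tail behaviour for extremes. *Adv. Appl. Probab.* 30, 1998.

[16] J. Kingman. The coalescent. *Stochastic Process. Appl.* 13, 1982.

[17] S. Krone, C. Neuhauser. Ancestral processes with selection. *Theor. Popul. Biol.* 51, 1997.

[18] O. Dai, D. Cullina, N. Kiyavash. Database alignment with Gaussian features. AISTATS, 2019.

[19] D. Mason, H. Zhou. Quantile coupling inequalities and their applications. *Probab. Surv.* 9, 2012.

## A. Related Work

**Model collapse.** Rates for resampling loops appear in [4, 5], and error propagation in recursively trained diffusion models is studied in [11]. These works use unpaired samples. The DAE of [1] is linear and stores no seeds.

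**Finite-sample flows.** Closed-form minimizers and their memorization are known [6, 7]. The closest work on Reflow is [8], which shows that a zero-loss field can reproduce the training pairs when started from the training seeds. We follow fresh latents over many rounds. Smoothing of the seeds is used in [9] to make Reflow well posed.

**Probabilistic tools.** Nearest-neighbor hubs and their link to small norms are classical [12, 13]. So are asymptotics for simultaneous Gaussian maxima [14, 15], which we rederive with the margin that we need. Tracing ancestors is Kingman's method [16], and our sets of candidate parents are modeled on [17]. The scale $\kappa^2d\asymp\log n$ is familiar from Gaussian database alignment [18].

## B. Proofs

### B.1. Localization of the Sampler

In Sections B.1–B.5, $n$ is large and $d\ge r^2L^8$, so $D\ge d/2$. Implicit constants depend only on $\ell$. An event is *negligible* if its probability is $O(n^{-4})$.

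A family $(y^a)$ in $V^\perp$ is *regular* if

$$\big|\langle y^a,y^{a'}\rangle-D\,1_{a=a'}\big|\le A_0\sqrt{DL}\quad\text{for all }a,a'.$$

By Bernstein's inequality we can fix $A_0$ so that, outside a negligible event, $(y_j)_{j\le n}$ is regular and $\|u_j\|^2,\|u\|^2\le A_0(r+L)$. Here $u$ is a standard Gaussian query.

Write $\tilde z_j=(\tilde u_j,\tilde y_j)$. Put $\hat y_j=y_j$ for raw seeds and $\hat y_j=\sqrt D\,y_j/\|y_j\|$ for normalized seeds. In the second case $\tilde y_j$ is $\hat y_j$ times a factor whose square is

$$\frac{1+r/D}{1+\|u_j\|^2/\|y_j\|^2}=1+O\Big(\frac{r+L}D\Big).$$

Hence, for $G=A(r+L)$ with $A$ a large constant and for regular $y$, outside a negligible event,

$$\|u-\tilde u_j\|^2\le G/4,\qquad\big|\,\|y-\tilde y_j\|^2-\|y-\hat y_j\|^2\big|\le G/8\quad\text{for all }j.\tag{1}$$

Define the *parent* and the *candidates* of $y$ by

$$\mathrm{par}(y)=\arg\min_j\|y-\hat y_j\|,\qquad C(y)=\{j:\|y-\hat y_j\|^2\le\|y-\hat y_{\mathrm{par}(y)}\|^2+G\}.$$

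Both depend only on $y$ and the $y_j$.

**Lemma B.1.** *Let the labels be arbitrary in $V$.*

*(a) Started at $z=(u,y)$, sampler (E) outputs the label of its last selected index. Every selected $J$ satisfies $\|y-\tilde y_J\|\le\min_j\|z-\tilde z_j\|$.*

*(b) Let $y$ be regular and let $u$ be standard Gaussian, independent of the pairs. Outside a negligible event, (E) selects only indices in $C(y)$, and (O) outputs $x_{\mathrm{par}(y)}$ whenever $|C(y)|=1$.*

*Proof.* Set $w=p/(1-t)$ and $s=t/(1-t)$. In these variables $J$ minimizes $\|w-\tilde z_j-sx_j\|$. Every Euler step but the last is $w\mapsto w+\Delta s\,x_J$, and the last lands at $p=x_J$.

A step leaves the residual $w-\tilde z_J-sx_J$ unchanged, so the smallest residual norm never increases. The $V^\perp$ component of the $j$th residual is always $y-\tilde y_j$. This proves (a). Together with (1), it proves (b) for (E).

For (O) we have $dw/ds=\sum_jq_jx_j$, so the $V^\perp$ component of $w$ stays equal to $y$. The $V$ component follows the smooth bounded velocity field of the mixture

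$$m_s=\sum_j\omega_j\,\mathcal N(\tilde u_j+sx_j,\sigma^2I_r),\qquad\omega_j\propto e^{-\|y-\tilde y_j\|^2/2\sigma^2}.$$

Its flow carries $m_0$ to $m_s$. By Jensen's inequality, the paths $p(t)$ started from $u\sim m_0$ have finite expected length. They therefore converge almost surely, and the limit has law $\sum_j\omega_j\delta_{x_j}$.

Suppose $C(y)=\{i\}$, and let $B$ be the set of $u$ whose output differs from $x_i$. By (1),

$$\omega_i\,\mathcal N(\tilde u_i,\sigma^2I_r)(B)\le m_0(B)\le\sum_{j\ne i}\omega_j\le n\,\omega_i\,e^{-3G/8\sigma^2}.$$

On $\|u-\tilde u_i\|^2\le G/4$, the standard Gaussian density is at most $e^{G/8\sigma^2}$ times the density of $\mathcal N(\tilde u_i,\sigma^2I_r)$, because $\sigma\le1$. This part of $B$ thus has probability at most $ne^{-G/4}$, which is negligible. ∎

### B.2. Shared Parents

Let $\rho=1/3$ for raw seeds and $\rho=0$ for normalized seeds. Fix a regular tuple $(y^1,\dots,y^m)$ with $m\le\ell+1$, and let $e^1,\dots,e^m$ be its Gram–Schmidt basis. Regularity gives $\|y^a-\sqrt D\,e^a\|=O(\sqrt L)$.

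**Lemma B.2.** *There are centered Gaussian vectors $(U_j^a)_{a\le m}$, independent over $j$, with unit variances and correlations $\rho$, and there is $\varepsilon=O((r+L)/\sqrt D)$, such that outside a negligible event*

$$C(y^a)\cup C(\sqrt D\,e^a)\subseteq\hat C^a:=\{j:U_j^a\ge\max_iU_i^a-\varepsilon\}\quad\text{for all }a.$$

*Proof.* Put $\xi_j^a=\langle y_j,e^a\rangle$. Then $\|y_j\|^2=\chi_j+\sum_a(\xi_j^a)^2$, where $\chi_j\sim\chi^2_{D-m}$ is independent of the $\xi_j^a$.

We use the quantile coupling inequality [19]. Let $S$ be a standardized sum of $D'$ independent copies of a fixed continuous variable with an exponential moment. Its Gaussian quantile transform $Z$ satisfies $|S-Z|\le C(1+S^2)/\sqrt{D'}$ whenever $|S|\le c\sqrt{D'}$.

Let $g_j$ be minus the Gaussian quantile transform of $\chi_j$. Outside a negligible event, all $\xi_j^a$ and all standardized $\chi_j$ are $O(\sqrt L)$. Hence

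$$\|y_j\|^2=D-\sqrt{2D}\,g_j+O(L),\qquad\langle y^a,y_j\rangle=\sqrt D\,\xi_j^a+O(L).\tag{2}$$

It follows that $\|y^a-\hat y_j\|^2$ equals a term independent of $j$, plus $O(L)$, minus

$$\sqrt D\,(2\xi_j^a+\sqrt2\,g_j)\ \text{ for raw seeds},\qquad2\sqrt D\,\xi_j^a\ \text{ for normalized seeds}.$$

The same expansion holds with $\sqrt D\,e^a$ in place of $y^a$. Take $U_j^a=\sqrt{1-\rho}\,\xi_j^a+\sqrt\rho\,g_j$. ∎

Put $\delta=\varepsilon L^{5/2}+n^{-2}$. Then $\delta^2=O(r^2L^7/d+n^{-4})$, so $\delta\to0$. The assumptions of Theorem 3.2 give $\delta^2=o(1/\tau)$ for (E) and $\delta=o(1/\tau)$ for (O).

**Lemma B.3.** *Write $C^a=C(y^a)$. The following hold uniformly over regular tuples.*

*(a) $\mathbb P(|\hat C^a|\ge2)=O(\delta)$.*

*(b) For $a\ne a'$, the events "$C^a$ and $C^{a'}$ intersect" and "$C^a$ and $C^{a'}$ are the same singleton" both have probability $(1+o(1))/\tau$.*

*(c) If $\delta^2=o(1/\tau)$, then outside an event of probability $o(1/\tau)$ one of two cases occurs:*

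- *(I) all the $C^a$ are singletons, and at most one pair of them coincide;*
- *(II) the $C^a$ are disjoint, one has two elements, and the others are singletons.*

*Proof.* Define $\beta$ by $n\bar\Phi(\beta+\varepsilon)=5L$. Outside a negligible event $\max_jU_j^a\ge\beta+\varepsilon$. The scores in $\hat C^a$ are then at least $\beta$ and lie within $\varepsilon$ of each other. Since $\varepsilon\sqrt L\to0$, we have $\beta^2\sim2L$, $n\bar\Phi(\beta)=O(L)$ and $n\varphi(\beta)=O(L^{3/2})$.

The expected number of pairs of indices with such scores is $O(L\cdot\varepsilon L^{3/2})=O(\delta)$. This proves (a). The expected number of such triples is $O(\delta^2)$.

A Gaussian tail bound for the sum of $i$ scores shows that the expected number of indices with $i$ specified scores above $\beta$ is at most

$$n^{1-i/(1+(i-1)\rho)+o(1)}.\tag{3}$$

This is $\tau^{-1}n^{o(1)}$ for $i=2$ and $o(1/\tau)$ for $i=3$.

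For (b), let $F$ and $f$ be the distribution function and density of a standard bivariate normal with correlation $\rho$. By Lemma B.2, both probabilities lie between $I_-$ and $I_+$ up to negligible errors, where

$$I_\pm=n\iint F(x\pm\varepsilon,x'\pm\varepsilon)^{n-1}f(x,x')\,dx\,dx'.$$

Let $n\bar\Phi(b)=1$ and $\lambda=1/(1+\rho)$. Substitute $x=b+s/b$ and $x'=b+s'/b$. Then

$$f(x,x')=f(b,b)\,e^{-\lambda(s+s')-Q(s,s')/b^2}$$

for a fixed nonnegative quadratic form $Q$. Since $b\varepsilon\to0$, and joint exceedances have probability $o(1/n)$ as in (3), the factor $F^{n-1}$ tends to $\exp(-e^{-s}-e^{-s'})$.

We now justify dominated convergence. The region $\min(x,x')<b/2$ contributes at most $n\Phi(b/2+\varepsilon)^{n-1}$, which is negligible. Elsewhere use $F\le\sqrt{\Phi(x+\varepsilon)\Phi(x'+\varepsilon)}$. The normal hazard rate is at least $b/2$ on $[b/2,\infty)$. So $n\bar\Phi(x+\varepsilon)\ge e^{(|s|-1)/2}$ for $s\le-1$, and likewise for $s'$. This gives an integrable bound.

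Using $e^{-b^2}\sim2\pi b^2/n^2$ and $b^2\sim2L$, we obtain

$$I_\pm\sim\frac{n\,f(b,b)\,\Gamma(\lambda)^2}{b^2}\sim\frac{\Gamma(\lambda)^2(4\pi L)^{\lambda-1}}{\sqrt{1-\rho^2}}\,n^{1-2\lambda}=\frac1\tau .$$

For (c), part (b) lets us assume that any two intersecting sets are the same singleton. The configurations outside (I) and (II) then contain one of the following. We bound each by a union bound, using independence across distinct indices.

| Configuration | Probability |
|---|---|
| A set of size at least three, or two sets of size two | $O(\delta^2)$ |
| A set of size two and two coinciding singletons | $\delta\tau^{-1}n^{o(1)}$ |
| Three coinciding singletons | $o(1/\tau)$ |
| Two coincidences at different indices | $\tau^{-2}n^{o(1)}$ |

Every bound is $o(1/\tau)$, since $\delta\le\tau^{-1/2}\le n^{-1/4}$. ∎

### B.3. Switching Favors No Label

In this section and the next, the $u^a$ are independent standard Gaussians in $V$, independent of all training rounds.

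**Lemma B.4.** *Use sampler (E), and let $k\ge1$ and $(y^a)_{a\le m}$ be regular. There is an exchangeable vector $(X^a)$, independent of $(u^a)$, that equals $(T_k(u^a,y^a))_a$ with probability $1-O(\delta)$.*

*Proof.* Let $X^a$ be the label of pair $\mathrm{par}(\sqrt D\,e^a)$ in round $k$. With probability $1-O(\delta)$ every $\hat C^a$ is a singleton. Lemmas B.1 and B.2 then give $T_k(u^a,y^a)=X^a$.

Now apply one orthogonal map of $V^\perp$ to the seeds of all rounds. This preserves their joint law. It also changes no label, by induction on the round, because $T_0$ ignores $y$ and the sampler is equivariant. Choosing a map that permutes the $e^a$ proves exchangeability. ∎

**Lemma B.5.** *Under the assumptions of Theorem 3.2, let $(y^a)_{a\le\ell}$ be regular. In round $k$, the total variation distance between the laws of $(T_k(u^a,y^a))_a$ and $(x_{\mathrm{par}(y^a)})_a$ is $O(\delta)$. For $k\ge2$ it is $o(\alpha+1/\tau)$.*

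*Proof.* Lemmas B.1 and B.3(a) give the bound $O(\delta)$, which suffices for (O).

For (E), let $k\ge2$ and fix a test function $h:V^\ell\to[0,1]$. Condition on the $y_j$ of round $k$, which we may take to be regular. In case (I) of Lemma B.3 the two vectors agree, apart from a negligible event.

Case (II) has probability $O(\delta)$. Say $C^1=\{i,j\}$ with $i=\mathrm{par}(y^1)$, and let $x'$ collect the labels of the other $\ell-1$ candidates. Some candidate is real with conditional probability $O(\alpha)$, which contributes $O(\delta\alpha)$ in total. Suppose from now on that none is real.

Apart from a negligible event, the sampler started at $(u^1,y^1)$ selects only $i$ and $j$. It then agrees with the sampler fitted to these two pairs alone. Let $W(u^1,u_i,u_j,x_i,x_j)$ be the indicator that this two-pair sampler selects $j$ last. The difference between the two values of $h$ is

$$W\cdot\big[h(x_j,x')-h(x_i,x')\big].\tag{4}$$

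The $\ell+1$ labels here are values of $T_{k-1}$ at a regular tuple. By Lemma B.4, at conditional cost $O(\delta)$, we may replace them by exchangeable labels that are independent of $(u^1,u_i,u_j)$.

We claim that

$$W(u^1,u_i,u_j,x_i,x_j)=W(-u^1,-u_i,-u_j,x_j,x_i).$$

For $c\in\{i,j\}$, the $V$ component of residual $c$ starts at $u^1-\tilde u_c$. Each step adds $\Delta s\,(x_J-x_c)$ to it. The stated transformation negates both the starting values and the differences of labels. It leaves the $V^\perp$ components unchanged, since normalization depends on $u_c$ only through its norm. By induction on the step, the same indices are selected, which proves the claim.

The average of $W$ over the symmetric Gaussians $(u^1,u_i,u_j)$ is therefore symmetric in $(x_i,x_j)$. The bracket in (4) is antisymmetric. So (4) has mean zero for exchangeable labels.

The total error is $O(\delta\alpha+\delta^2)+o(1/\tau)=o(\alpha+1/\tau)$, uniformly in $h$. ∎

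### B.4. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Put $M=\lceil\tau\rceil$. For an $m$-tuple $\mathbf y$, let $Q_k(\mathbf y)$ be the law of $(T_k(u^a,y^a))_{a\le m}$. Define

$$\Delta_k^m=\sup_{\mathbf y\text{ regular}}\mathrm{TV}\big(Q_k(\mathbf y),\mathbb E\nu_k^{\otimes m}\big),\qquad\Delta_k^0=0 .$$

Parents are determined by the $V^\perp$ coordinates alone. Their $u$ coordinates are therefore independent standard Gaussians, and their marks are independent. So $(x_{\mathrm{par}(y^a)})_{a\le\ell}$ can be generated as follows.

1. Partition the queries into blocks by common parent.
2. Mark each block as real with probability $\alpha$, and give the real blocks independent labels from $\nu$.
3. Give the remaining blocks labels from $Q_{k-1}$ at their parents' $V^\perp$ coordinates. These coordinates are regular outside a negligible event.

The law $\mathbb E\nu_k^{\otimes\ell}$ has the same description. There the parents are uniform among $M$ indices, and $m$ synthetic blocks receive labels from $\mathbb E\nu_{k-1}^{\otimes m}$.

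By Lemma B.3(b,c), in both constructions each merger of a single pair has probability $(1+o(1))/\tau$. Every other nontrivial partition has probability $o(1/\tau)$. Let $P_m$ be the Wright–Fisher probability of exactly $m$ synthetic blocks. Lemma B.5 gives

$$\Delta_k^\ell\le\sum_{m\le\ell}P_m\Delta_{k-1}^m+o(\alpha+1/\tau)\qquad(k\ge2).\tag{5}$$

Also $\Delta_1^\ell=o(1)$, because in round 1 both laws are within $o(1)$ of $\nu^{\otimes\ell}$.

For $\ell=1$ we have $P_1=1-\alpha$, so

$$\Delta_k^1\le o(1)+o(\alpha+1/\tau)\min(k,1/\alpha)=o(1)$$

in the stated range of $k$. For $\ell\ge2$ we have $1-P_\ell\ge\max(\alpha,1/M)$. By induction on $\ell$, inequality (5) becomes

$$\Delta_k^\ell\le P_\ell\Delta_{k-1}^\ell+(1-P_\ell)\,o(1).$$

Hence $\Delta_k^\ell=o(1)$ uniformly in that range. Independent Gaussian queries are regular outside a negligible event, and this completes the proof. ∎

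*Proof of Corollary 3.3.* Since $\mathbb E\nu_k=\nu$,

$$\mathbb EH(\nu_k)=\Big(1-\frac1M\Big)\Big[(1-\alpha)^2\,\mathbb EH(\nu_{k-1})+\big(1-(1-\alpha)^2\big)H(\nu)\Big].$$

With $\zeta=(1-1/M)(1-\alpha)^2$, the solution is

$$\mathbb EH(\nu_k)=H(\nu)\Big[1-\frac{1-\zeta^k}{M(1-\zeta)}\Big].$$

If $\alpha\ge\tau^{-1/2}$, this and the claimed expression both equal $H(\nu)+o(1)$. Otherwise $1-\zeta\sim-\log\zeta\sim(1+\theta)/\tau$. Theorem 3.2 thus gives the formula whenever $\min(k,1/\alpha)\le K\tau$.

It remains to treat $k>K\tau$ and $\alpha<1/(K\tau)$. Let $S_k$ be the supremum of $\int h\,dQ_k(\mathbf y)$ over regular pairs. A shared parent contributes zero, so Lemma B.5 and the description above give

$$S_k\le\Big(1-\frac1{2\tau}\Big)S_{k-1}+3\alpha+o(1/\tau)\qquad(k\ge2).$$

Thus $S_k\le e^{-(k-1)/2\tau}+6\alpha\tau+o(1)$. In the remaining range, both sides of the claimed formula are therefore $O(1/K)+o(1)$. Let $K\to\infty$. ∎

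### B.5. Proofs of Proposition 3.6 and Theorem 3.7

*Proof of Proposition 3.6.* By Lemmas B.1–B.3, with probability $1-O(\delta)$ there is a single candidate $i=\arg\max_jU_j$, and the output is $x_i$. Sampler (E) then selects $i$ at every step of every grid. This proves part 3.

For part 1, we may assume $\eta<1/3$. The variables $g_j-U_j/\sqrt3$ are independent of all the $U_j$, and $\max_jU_j/\sqrt{2L}\to1$ in probability. Hence $g_i/\sqrt{2L/3}\to1$ in probability.

By (2), with probability $1-o(1)$, every $j$ with $\|y_j\|\le\|y_i\|$ has $g_j\ge\sqrt{(2/3-\eta)L}$. The expected number of indices above this level is at most $n^{2/3+\eta/2}$. Markov's inequality finishes part 1.

For part 2, let $a_j$ be the probability, given the seeds, that a Gaussian query has parent $j$. Lemma B.3(b) gives $\mathbb E\sum_ja_j^2=(1+o(1))/n$. By Cauchy–Schwarz,

$$\mathbb E\sum_j|a_j-1/n|\le\Big(n\,\mathbb E\sum_ja_j^2-1\Big)^{1/2}\to0 .$$

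Finally, $\mathbb E\,\mathrm{TV}(\mu,\sum_ja_j\delta_{x_j})=O(\delta)$. ∎

*Proof of Theorem 3.7.* Fix a round $k$ and an index $i$. Put $z=(u,y)=z_i^{k+1}$, write $z_j=z_j^k$, and let $R=\kappa\sqrt d/10$. Then

$$z-z_i\sim\mathcal N(0,2(1-\kappa)I_d),\qquad y-y_j\sim\mathcal N(0,2I_D)\quad(j\ne i).$$

The assumptions give $R\to\infty$ and $r/\sqrt d=o(R)$. By Gaussian concentration, outside an event of probability $O(ne^{-c'\kappa^2d})$,

$$\|z-z_i\|\le\sqrt{2(1-\kappa)d}+R,\qquad\min_{j\ne i}\|y-y_j\|\ge\sqrt{2d}-R,\qquad\max_j\|\tilde z_j-z_j\|\le R .$$

Since $\sqrt{2d}-\sqrt{2(1-\kappa)d}\ge\kappa\sqrt{d/2}>4R$, we get $\|y-\tilde y_j\|>\|z-\tilde z_i\|$ for all $j\ne i$. By Lemma B.1(a), the sampler selects only $i$. Label $i$ is therefore passed on unchanged.

Take a union bound over $i\le n$ and $k\le e^{c\kappa^2d}$, with $c=c'/4$ and $C$ large. This proves the first claim. Within each round the seeds are independent standard Gaussians, so Proposition 3.6(2) proves the second. ∎

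### B.6. Proof of Theorem 3.5

Suppose $T_k$ is nondecreasing. Order the next seeds, and let $z_i$ be the one nearest to a query $z$. While the sampler selects $i$, the $j$th residual is $z-z_j-s(x_j-x_i)$. By monotonicity of the labels, its absolute value is nondecreasing in $s$. The sampler therefore never switches. So $T_{k+1}(z)=T_k(z_i)$, and $T_{k+1}$ is nondecreasing.

The set $\{T_k\le x\}$ is thus a half-line with endpoint $b=\Phi^{-1}(p)$, where $p=p_k$. The next endpoint is the midpoint of the two seeds adjacent to $b$. It is $-\infty$ or $+\infty$ if the left or right side has no seed. Write $p'=p_{k+1}$. Expectations in the next two steps are conditional on $p$.

**The drift points away from $1/2$.** Let $b\ge0$. For $l<l'$ define

$$\psi(l,l')=n\varphi(l)\varphi(l')\Big[\big(1-\gamma([l,2l'-l])\big)^{n-1}-\big(1-\gamma([2l-l',l'])\big)^{n-1}\Big].$$

This is the density of a query at $l'$ with nearest seed $l$, minus the density of the reverse event. Hence $\mathbb Ep'-p=\iint_{l<b<l'}\psi$.

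We have $\psi\ge0$ when $l+l'\ge0$, and $\psi(-l',-l)=-\psi(l,l')$. If $l<b<l'$ and $l+l'<0$, the reflected pair $(-l',-l)$ also straddles $b$. Every negative contribution is thus cancelled, and $\mathbb Ep'\ge p$. By symmetry, $(2p-1)(\mathbb Ep'-p)\ge0$ for all $p$.

**The fluctuations have size at least $cp(1-p)/n$.** By symmetry take $p\le1/2$. If $p\le1/n$, then $p'=0$ with probability at least $1/4$.

Otherwise let $\Lambda$ and $R$ be the distances from $p$ to the nearest points $\Phi(z_j)$ on its left and right, or to the ends of $[0,1]$ if there are none. With probability bounded below by an absolute constant,

$$\frac1{4n}\le\Lambda\le\frac1{2n},\qquad R\le\frac1{24n}.$$

The function $\varphi\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$. So $(\Phi^{-1})'$ varies by a factor of at most $3$ on $[p/2,3p/2]$. On the event above,

$$p-p'\ge\frac{\Lambda-3R}6\ge\frac1{48n}.$$

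In both cases $\mathbb E(p'-p)^2\ge c\,p^2(1-p)^2/n^2$.

**Upper bound.** We have

$$p'(1-p')=p(1-p)-(2p-1)(p'-p)-(p'-p)^2 .$$

The two steps above and Jensen's inequality show that $h_k=\mathbb E\,p_k(1-p_k)$ satisfies $h_{k+1}\le h_k-ch_k^2/n^2$. Therefore $h_k\le n^2/(ck)$.

**Lower bound.** The cases $p_0\in\{0,1\}$ are trivial. For $p$ in a compact subinterval of $(0,1)$, Taylor's formula gives

$$p'-p=\frac{R-\Lambda}2+O(R^2+\Lambda^2).$$

Here $\mathbb E(R^2+\Lambda^2)=O(n^{-2})$, and $\mathbb E(R-\Lambda)=((1-p)^{n+1}-p^{n+1})/(n+1)$ is exponentially small. The conditional mean and second moment of each increment are thus $O(n^{-2})$.

Stop the process when it leaves a fixed compact neighborhood of $p_0$ in $(0,1)$. Over $k=o(n^2)$ rounds the accumulated drift is $o(1)$. By Doob's inequality, the maximum of the martingale part is $o(1)$ in probability. Hence the process is not stopped with probability $1-o(1)$, and $p_k\to p_0$ in probability. ∎
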